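# A NOTE ON THE PARAMETERIZED COMPLEXITY OF FITTING PYRAMIDS

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $d$ be an integer-valued dissimilarity measure on $n$ objects. We show that a pyramid whose total absolute deviation from $d$ is at most $k$ can be found, if one exists, in $2^{O(k^2\log k)}n^{O(1)}$ operations. No bound on the height is assumed. If the instance may prescribe pairs whose values must be reproduced exactly, the problem is W[1]-hard with parameter $k$, even when $d$ takes only the values 1, 2, 3.

## I. INTRODUCTION

A pyramid is a system of overlapping clusters which are intervals of one linear order. Pyramids correspond to Robinson dissimilarities as hierarchies correspond to ultrametrics [5]. Křivánek [10] proved the NP-completeness of the problem $\pi$ of deciding whether some pyramid fits a given dissimilarity with total error at most $k$; see also [1].

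The levels of his pyramids are integers, so for integer data $k$ counts unit corrections. His reduction needs about $n/2$ of them. We ask whether $\pi$ remains difficult when only a few corrections are needed. Exhaustive search takes time $n^{O(k)}$, and the question is whether $k$ can be removed from the exponent.

For hierarchies this is known [7], also when changed pairs are counted instead of units [6]. There a violation is always visible on three objects. For data with two consecutive values, $\pi$ is the editing problem for unit interval graphs, which Cao [3] solved with parameter dependence $2^{O(k\log k)}$. We know of no fixed-parameter algorithm for three or more values.

In this note we give one for all integer-valued dissimilarities (Theorem 2). With two values, the large obstructions are induced cycles, and sufficiently long ones are repaired by cutting them. With three values it may be better to insert foreign objects somewhere along a long path, and these may displace other objects. This makes the problem W[1]-hard if some pairs cannot be changed (Theorem 1). When all pairs can be changed, we show that the possible places of insertion are largely interchangeable.

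Removing small obstructions first and then using the remaining structure is the strategy of [3, 9]. Classifying pieces by their behaviour at the boundary is familiar from protrusion replacement [2]. Our hardness proof uses the displacement mechanism of incremental list colouring [8]. The structural starting point is a theorem of Laurent, Seminaroti and Tanigawa [11]. For parameterized complexity we follow [4].

## II. BACKGROUND

A *table* on a set $X$ of $n$ points is an integer-valued function $d$ on its unordered pairs of distinct points. A linear order is *compatible* with $d$ if

$$x<y<z\ \Longrightarrow\ d(x,z)\ge\max\{d(x,y),d(y,z)\}.\tag{1}$$

The table is *Robinson* if such an order exists. This can be tested, and an order found, in polynomial time [12]. An *obstruction* is a subset on which $d$ is not Robinson. We call $d$ *locally Robinson* if it has no obstruction with at most nine points. Put $\|d-r\|=\sum|d(x,y)-r(x,y)|$, summed over unordered pairs.

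**Problem $\pi$** (integer data). *Instance:* A table $d$ and an integer $k\ge0$.
*Question:* Is there a Robinson table $r$ with $\|d-r\|\le k$?

**Problem $\pi^*$.** *Instance:* As for $\pi$, together with a set of *fixed* pairs.
*Question:* Is there such an $r$ which agrees with $d$ on the fixed pairs?

Such an $r$ is a *solution*, and $\|d-r\|$ is its *cost*. A point is *touched* if it belongs to a pair on which $r\ne d$. At most $2k$ points are touched.

Nonpositive values are admitted only for convenience: if $d\ge1$, we may replace $r$ by $\max\{r,1\}$. The singletons and the maximal cliques of the threshold graphs of $r$, indexed by their diameters, then form a pyramid inducing $r$.

Once a level $t$ is fixed, points $x,y$ are *adjacent* if $d(x,y)<t$, and $N[x]$ consists of $x$ and its neighbours. Every compatible order has the following properties.

**(F1)** A point between two adjacent points is adjacent to both. Hence induced paths are ordered monotonically, the sets $N[x]$ are intervals whose ends are nondecreasing in $x$, and no point has three pairwise nonadjacent neighbours.

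**(F2)** If $z$ is outside the interval $[x,y]$ and $d(z,x)=d(z,y)$, then $d(z,\cdot)$ is constant on that interval.

A pair $u,v$ *avoids* a third point $z$ if $d(u,v)<\max\{d(u,z),d(v,z)\}$. A path avoids $z$ if all its consecutive pairs do. In a compatible order such a path lies on one side of $z$. Three points form an *asteroidal triple* if each two are joined by a path avoiding the third. We use the following result.

**Theorem** ([11, Theorem 1.3]). *A table is Robinson if and only if it has no asteroidal triple.*

A *flat path* of level $t$ is a sequence $S=(v_1,\dots,v_m)$ of distinct points with $d(v_i,v_{i+1})<t$ and $d(v_i,v_j)=t$ for $|i-j|\ge2$. It is *uniform* if, for every $z\in X\setminus S$, the number

$$h(z)=\max\{t,d(z,v_i)\}$$

does not depend on $i$. We put $h=t$ on $S$.

## III. RESULTS

**Theorem 1.** *The problem $\pi^*$ is W[1]-hard with parameter $k$, even for tables with values in $\{1,2,3\}$.*

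*Proof.* We reduce from the problem of finding a clique of size $q\ge2$ in a graph. Put $p=\binom q2$, $D=p^2+3p$ and $k=4D(q+1)-1$.

Take a path $s_1,\dots,s_m$ with $d(s_i,s_{i+1})=1$ and $d(s_1,s_m)=3$. Choose some of its edges as *slots*: one slot $T_e$ for each edge $e$ of the graph, and two slots $T_v,T'_v$ for each vertex $v$. The slots are disjoint and miss $s_1,s_m$, and no edge of the path joins two slots.

Add points $y_1,\dots,y_p$, a point $x_{e,v}$ for each incidence $v\in e$, and points $z_{v,1},\dots,z_{v,D}$ for each $v$. Put $d=1$ within each set $T_e\cup\{x_{e,v}:v\in e\}$ and each set $T_v\cup\{z_{v,1},\dots,z_{v,D}\}$. All remaining values are 2. Every pair is fixed except those joining

- $y_i$ to a point of any $T_e$;
- $x_{e,v}$ to a point of $T_e\cup T_v$, or to another $x$-point;
- $z_{v,j}$ to a point of $T_v\cup T'_v$.

Suppose there is a clique with edges $e_1,\dots,e_p$. Put $y_i$ inside $T_{e_i}$, move each $x_{e_i,v}$ to $T_v$, and move the $z$-points of the clique vertices to their slots $T'_v$. The values are adjusted so that each slot and its occupants have mutual value 1, and the occupants have value 2 to everything else. This table is Robinson, and its cost is at most $2p+8p+\binom{2p}2+4Dq\le k$.

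Conversely, take a solution and a compatible order. Every added point lies between $s_1$ and $s_m$, hence inside an edge of the path. It has value at most 1 to both ends of that edge and to its other occupants. So the $y_i$ occupy $p$ different slots $T_e$. For each such $e$ and each $v\in e$, the point $x_{e,v}$ must occupy $T_v$, and all $z_{v,j}$ must occupy $T'_v$. The latter costs at least $4D$ for each $v$. Thus the $p$ edges cover at most $q$ vertices and form a clique. ∎

The algorithm for $\pi$ needs several lemmas. The first three describe large obstructions.

**Lemma 1.** *Every inclusion-minimal obstruction $W$ is a union of $O(1)$ flat paths, single points included. They can be found in polynomial time.*

*Proof.* Let $x,y,z$ be an asteroidal triple of $W$. For every other $v\in W$ fix a compatible order of $W\setminus\{v\}$, and colour $v$ by the middle one of $x,y,z$ in this order. By symmetry it suffices to cover the points of colour $z$.

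Let $x=v_0,\dots,v_m=y$ be a shortest path in $W$ avoiding $z$. It contains all points of colour $z$, so assume $m\ge4$. Put $g_i=d(z,v_i)$. Then

$$d(v_i,v_{i+1})<\max\{g_i,g_{i+1}\},\qquad d(v_i,v_j)\ge\max\{g_i,g_j\}\quad(|i-j|\ge2).\tag{2}$$

Thus $v_i,v_{i+1}$ avoids $v_j$ unless $i-1\le j\le i+2$. Consequently:

(∗) If $i+2\le j\le l-2$, then $v_j$ lies between $v_i$ and $v_l$ in every compatible order of a set containing $v_i,\dots,v_l$.

Follow a path in $W$ from $z$ to $y$ avoiding $x$ until it first meets a point $v_s$ with $s\ge2$. Call this part $P$. Define $s'\le m-2$ symmetrically, using a path from $z$ to $x$ avoiding $y$. The set $\{2,\dots,m-2\}\setminus\{s,s'\}$ consists of at most three intervals. Consider one containing at least two indices of colour $z$, and let $p<q$ be the first and last of these.

Orient the orders $<_p,<_q$ belonging to $v_p,v_q$ so that $x<z<y$. Then $v_0,\dots,v_{q-1}$ precede $z$ in $<_q$, and $v_{p+1},\dots,v_m$ follow $z$ in $<_p$. In both orders $P$ is present and follows $x$.

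Let $p<i$ and $i+2\le j<q$, and suppose $g_i<g_j$. Then $v_j<_qv_i$, and (∗) gives $v_j<_qx$.

- If $s<p$, then (∗) gives $v_s<_qx$, although $v_s\in P$.
- If $s>q$, then $z<_pv_i<_pv_j<_pv_s$ by (∗). So $P$ has consecutive points $u,u'$ with $x<_pu<_pv_j<_pu'$. Hence $d(v_j,u')\le d(u,u')<d(x,u')$, which contradicts $v_j<_qx<_qu'$.

The case $g_i>g_j$ is symmetric, so $g_i=g_j$. If at least four indices lie strictly between $p$ and $q$, then $g$ has a constant value $t$ on them. The corresponding points lie on one side of $z$ in $<_q$, so their mutual values are at most $t$. By (2) they form a flat path. Only $O(1)$ points remain uncovered. ∎

**Lemma 2.** *Let $d$ be locally Robinson and let $Y$ be an obstruction. In polynomial time one can find an obstruction consisting of $O(1)$ points of $X$ and $O(1)$ uniform flat paths contained in $Y$.*

*Proof.* Let $S$ be a flat path of level $t$, let $u\notin S$, and let $\theta>t$. Call $v\in S$ *high* if $d(u,v)\ge\theta$, and *low* otherwise. At most one edge of $S$ joins a low point to a high one. Indeed, order two such edges and $u$ compatibly. A high point and any other point of $S$ lie on the same side of $u$, and the low points are nearer to $u$ than the high ones. So an end of one edge lies strictly inside the other, and (F1) gives a triangle in $S$.

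Say that a set $R$ *ties* $a,b$ with respect to $q$ if $q$ lies between $a$ and $b$ in no compatible order of $R\cup\{a,b,q\}$. Suppose $S=(v_1,\dots,v_m)$ and $d(q,\cdot)=t$ on $S$. We claim that one uniform subpath and $O(1)$ further points tie $v_1,v_m$.

Call $i$ a *break* if, for some $u$ and $\theta>t$, exactly one of $v_i,v_{i+1}$ is high. A break splits $S$ into its low part and its high part.

- If $d(u,q)\ge\theta$, then $u,v$ avoids $q$ for every low $v$. So $\{u\}$ ties any two low points.
- If $d(u,q)<\theta$, then $u,q$ avoids every high point, and every pair of high points avoids $u$. So $\{u\}$ ties any two high points.

Let $i$ be the last break for which the initial part is tied in this way, or 0 if there is none. Let $j$ be the next break, or $m$ if there is none. At $j$ the final part is tied. The path $v_{i+1},\dots,v_j$ is uniform, and all edges of $S$ avoid $q$. Adding $v_i,v_{j+1}$ and the two points $u$, where they exist, proves the claim.

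Now take a minimal obstruction $W\subseteq Y$, an asteroidal triple of $W$, and a member $q$ of the triple. A flat path from Lemma 1 has at most four points in $N[q]$, by (F1) on four points. Its points with $d(q,\cdot)>t$ form an end segment. Thus $W$ is covered by $O(1)$ pieces, each a single point, a flat path with $d(q,\cdot)=t$, or a flat path with $d(q,\cdot)>t$. Two points of a piece of the second kind are tied by the claim. Two points of a piece of the third kind avoid $q$.

Traverse the path which joins the other members of the triple and avoids $q$. On entering a piece, jump to the last point of the path in that piece. This takes $O(1)$ jumps and steps. So the two members are tied by $O(1)$ points and uniform paths. The union of these sets for the three choices of $q$, together with the triple, is an obstruction. ∎

Let $S=(v_1,\dots,v_m)$ be a uniform flat path of level $t$. A *corridor* around $S$ is a sequence of disjoint *blocks* $B_1,\dots,B_\omega\subseteq X$, with $\omega=\lfloor m/3\rfloor-1$, having the properties below. Here $j$ is *inner* if $3\le j\le\omega-2$, and $Q$ is the union of the inner blocks.

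**(C1)** $B_j$ is a union of three cliques, containing $v_{3j},v_{3j+1},v_{3j+2}$ respectively.

**(C2)** On $Q$ we have $d\le t$ and $h=t$. If $j$ is inner, $u\in B_j$ and $z\notin B_{j-1}\cup B_j\cup B_{j+1}$, then $d(z,u)=h(z)$.

**(C3)** Let $j$ be inner. Suppose a table on a subset of $X$ containing $B_{j-2}\cup\dots\cup B_{j+2}$ agrees with $d$ on all pairs meeting this union. Then $B_{j-1},B_j,B_{j+1}$ are consecutive intervals of each compatible order, in this or the reverse sequence.

**(C4)** $Q$ has an order $\sigma$ compatible with $d$ in which $B_3<\dots<B_{\omega-2}$.

**Lemma 3.** *Let $d$ be locally Robinson but not Robinson. In polynomial time one can find an obstruction consisting of $O(1)$ points and $O(1)$ uniform flat paths, together with a corridor around each path.*

*Proof.* Apply Lemma 2, and treat paths with at most 30 points as single points. For each longer path put

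$$L_i=N[v_i]\setminus N[v_{i-1}]\quad(2\le i\le m-2),\qquad B_j=L_{3j-1}\cup L_{3j}\cup L_{3j+1}.$$

Note that $v_{i+1}\in L_i$. Consider a compatible order of a set containing $v_{i-1},\dots,v_{j+2}$, oriented so that these points increase. By (F1), the trace of $L_l$, for $i\le l\le j$, begins just after the end of $N[v_{l-1}]$ and stops at the end of $N[v_l]$. So these traces are consecutive intervals, and that of $L_l$ is a clique strictly between $v_l$ and $v_{l+2}$. This uses only the values at $v_{i-1},\dots,v_{j+2}$, and proves (C3).

On sets of at most nine points, the same observation shows that every $L_i$ is a clique. It also shows that for $0<j-i\le3$ the sets $L_i,L_j$ are disjoint and $d\le t$ between them. With (F1) and (F2) it gives

$$d(z,u)=h(z)\quad\text{for }u\in L_i,\ \ z\notin N[v_i]\cup N[v_{i+1}]\cup N[v_{i+2}].$$

Taking $z=v_j$ shows that $L_i,L_j$ are also disjoint for $j\ge i+4$. A point lies in at most four sets $N[v_l]$. Hence, for $L_i$ in an inner block, the three excluded neighbourhoods lie in $L_{i-3}\cup\dots\cup L_{i+2}$. Since $h=t$ on every $N[v_l]$, we obtain (C1) and (C2).

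Suppose that every five consecutive blocks form a Robinson set. Order each inner $B_j$ as in a compatible order of $B_{j-2}\cup\dots\cup B_{j+2}$ with $B_{j-1}<B_j<B_{j+1}$, and concatenate. A triple within two consecutive blocks has two points in one block, and inherits (1) from the order chosen for that block. In every other triple the extreme pair has the largest possible value $t$. This proves (C4).

Otherwise start again, with five consecutive blocks forming an obstruction as the set $Y$ of Lemma 2. This set is covered by 15 cliques, so its flat paths with more than 30 points have level below $t$. The largest level in use therefore decreases, and there are at most $n^2$ restarts. ∎

The next lemma lets us replace an interval of a solution.

**Lemma 4.** *Let $J,H,J'$ be consecutive intervals of an order compatible with $r$, where $H\neq\emptyset$. Suppose that each point $z$ outside them has a constant value $h(z)\ge t$ on $H$. Let $H'$ be a set of new points. Let $\rho\le t$ be a table on $J\cup H'\cup J'$ which agrees with $r$ on $J\cup J'$ and has a compatible order with $J<H'<J'$. Suppose that the row of each new point on $J$ is constant or is the row of a point of $H$, and likewise on $J'$.*

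*Then replacing $H$ by $H'$, with the values $\rho$ and $h$, gives a compatibly ordered table.*

*Proof.* A new point and two points of $J$, or two of $J'$, satisfy (1) by the assumption on rows. Every other triple in $J\cup H'\cup J'$ containing a new point is ordered as it is for $\rho$. A new point and two outside points behave like an old triple.

It remains to consider an outside point $z$, a new point $x$, and $y\in J\cup H'\cup J'$. Here $z$ is extreme. Its two values are equal if $y$ is new. Otherwise they are correctly ordered, as an old triple shows. The larger of them is at least $h(z)\ge t\ge\rho(x,y)$. ∎

Fix a corridor and $k\ge1$, and put $\ell=10k+1$. A *joint* of a solution $r$ is an index $j\in[5,\omega-4]$ such that $B_{j-2},\dots,B_{j+2}$ contain no touched point. Any $\ell$ consecutive indices of this range include a joint.

A *window* is a pair $(a,b)$ of indices in this range with $b\ge a+4$. It is *short* if $b-a\le2\ell$, and its *span* is $[a-2,b+2]$. Write

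$$M=B_{a+1}\cup\dots\cup B_{b-1},\qquad U=B_a\cup M\cup B_b.$$

A *cut* is a partition $U=A\cup A'$ with $B_a\cup B_{a+1}\subseteq A$ and $B_{b-1}\cup B_b\subseteq A'$. Its weight is $\sum_{A\times A'}(t-d)$. Let $\lambda(a,b)$ be the least weight; a minimum cut is found by a flow computation. Enlarging the window cannot increase $\lambda$.

Fix a minimum cut and an edge $e(a,b)$ of $S$ crossing it. Let $c(a,b)$ be the cost of $r$ on the pairs meeting $M$.

**Lemma 5.** *If the ends of a window are joints of $r$ and $c(a,b)\ge\lambda(a,b)$, then some solution of no greater cost changes $e(a,b)$.*

*Proof.* Delete $B_{a+2},\dots,B_{b-2}$ from a compatible order of $r$. By (C2)–(C4), Lemma 4 applies with $J=B_a$, $H=B_{a+1}$, $J'=\emptyset$, $H'=A\cap M$ and $\rho=d$. In the same way replace $B_{b-1}$ by $A'\cap M$ next to $B_b$. On pairs meeting $M$ the result agrees with $d$, except that pairs crossing the cut have value $t$. Elsewhere it agrees with $r$. ∎

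For the other case we record what a solution does in a window. The *reduction* of a table is obtained by listing $t$ and the values below $t$ in decreasing order, and shortening to $k+1$ every longer gap between successive values. Values at least $t$ are kept. Among the values and $t$, differences of absolute value at most $k$ are preserved. All other differences keep their sign and still exceed $k$ in absolute value.

A *type* is a pair $(\alpha,\beta)$ of reduced tables, each on at most $\sqrt k$ numbered points, with $\alpha\le t$ and $\beta\le t+k$. There are $2^{O(k\log k)}$ types. A *patch* of this type on a window consists of two parts.

1. A numbered set $E\subseteq B_{a+2}\cup\dots\cup B_{b-2}$, and a table $\eta$ on $E$ with reduction $\beta$. Put $K=M\setminus E$.
2. A table $\rho$ on $(U\setminus E)\cup I$, where $I$ is a set of new points carrying $\alpha$. Let $d_0$ equal $d$ on $U\setminus E$, $\alpha$ on $I$, and $t$ between these sets. We require that $\rho=d_0$ on pairs meeting $B_a\cup B_b$, and that $\rho$ have a compatible order with $B_a<K\cup I<B_b$.

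Thus $E$ leaves the window and $I$ enters it. The *cost* of the patch is

$$\|\rho-d_0\|+\|\eta-d|_E\|+\sum_{K\times E}(t-d).\tag{3}$$

**Lemma 6.** *Let the ends of a window be joints of $r$, and let $c(a,b)<\lambda(a,b)$. Then the window has a patch, of some type and some cost $\gamma\le k$, with the following property.*

*Let $(a',b')$ be a window, with middle part $M'$, whose span is disjoint from that of $(a,b)$ and has no touched point in its blocks. Suppose it has a patch of the same type and of cost at most $\gamma$. Then there is a solution of no greater cost than $r$ which touches no point of $M$, and whose newly touched points all lie in $M'$.*

*Proof.* We first describe $r$ near the window. Some path in $M$ joins $B_{a+1}$ to $B_{b-1}$ by pairs adjacent in both $d$ and $r$. Otherwise the points of $U$ reachable by such pairs from $B_a\cup B_{a+1}$ would define a cut of weight at most $c(a,b)$.

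Fix an order compatible with $r$. The intervals $B_a,B_b$ each contain a pair of value $t$, so the path cannot jump over them. By (C3) we may therefore assume that $B_a,H,B_b$ are consecutive intervals, where $H$ begins with $B_{a+1}$ and ends with $B_{b-1}$. On their union $r\le t$. Put

$$K=M\cap H,\qquad E=M\setminus H,\qquad I=H\setminus M.$$

Every $z\notin B_a\cup H\cup B_b$ has $r(z,\cdot)=h(z)$ on $H$. This follows from (C2) and (F2), using $B_a,B_b$ if $z\in E$, and $B_{a+1},B_{b-1}$ otherwise.

A point $y\in I$ lies outside $B_{a-1}\cup U\cup B_{b+1}$, so $d(y,\cdot)=h(y)$ on $U$. Its values on $B_a$ are unchanged and at most $t$. Hence $h(y)=t$.

We next bound $|I|$ and $|E|$. Let $c_K,c_E,c_I$ be the costs of $r$ within $K$, on $K\times E$ and on $K\times I$. Their sum is at most $k$ and less than $\lambda=\lambda(a,b)$.

If $I\ne\emptyset$, choose $y\in I$ minimizing $\mu=\sum_{u\in K}(t-r(y,u))$. For $u<y<v$ with $u,v\in U\setminus E$, (1) and integrality give

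$$t-r(u,v)\le(t-r(u,y))(t-r(y,v)).$$

Split $U\setminus E$ at $y$ and put $E$ on either side. This shows $\lambda\le c_K+c_E+\mu^2/4$, so $|I|\mu\le c_I<\mu^2/4$. Hence $\mu>4|I|$ and $4|I|^2\le k$. In particular, all points of $I$ are touched.

If $E\neq\emptyset$, choose $v\in E$ minimizing $\mu=\sum_{u\in K}(t-d(v,u))$. Split $U\setminus E$ at $v$ in the order $\sigma$, and put all of $E$ on the cheaper side. In the same way $c_E<\lambda\le c_E/2+\mu^2/4$. Since $|E|\mu\le c_E$, we get $\mu>2|E|$ and $2|E|^2\le k$.

Let $\alpha,\beta$ be the reductions of $r|_I,r|_E$. Take $\eta=r|_E$, and let $\rho$ be the restriction of $r$ with $\alpha$ substituted on $I$. Values between $I$ and $U\setminus E$ are at least $t-k$, so the substitution preserves (1). This is a patch of cost

$$\gamma=c_K+c_E+c_I+\|r|_E-d|_E\|\le k.$$

Now let $E',\eta',\rho'$ be the patch on $(a',b')$, and put $K'=M'\setminus E'$. By (C3), the sets $B_{a'},M',B_{b'}$ are consecutive intervals. They are disjoint from $B_a\cup H\cup B_b$ because $I$ is touched. We make three changes.

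1. By Lemma 4, replace $H$ by a fresh copy of $M$ with its original values. This copy now represents $M$. The old points of $E$ remain as placeholders.
2. By Lemma 4, replace $M'$ by $K'\cup I$. Use the values $\rho'$, except that on $I$ use $r|_I+(\rho'|_I-\alpha)$. Since $\rho'$ differs from its table $d_0$ by at most $k$ in total, the property of reduction shows that all comparisons within triples are those of $\rho'$.
3. Rename the placeholders as the corresponding points of $E'$, and give them the mutual values $\eta'$. Their values to other points are at least $t-k$, and $\eta,\eta'$ have the same reduction. So (1) is preserved.

The result is a Robinson table $r'$ on $X$ which agrees with $d$ on all pairs meeting $M$. Put $O=X\setminus(M\cup M'\cup I)$. Within $O$ and on $I\times O$ we have $r'=r$. On $K'\times O$ and $E'\times I$ we have $r'=d$.

Each $z\in O$ has $d(z,\cdot)=h(z)$ on $E\cup E'$. So it pays in $r'$ towards $E'$ exactly what it paid in $r$ towards $E$. By the triangle inequality, the remaining pairs cost at most the cost of the new patch plus the cost of $r$ within $I$. Thus $r'$ costs no more than $r$, and its touched points are as claimed. ∎

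**Lemma 7.** *For a short window and a type, the least cost of a patch can be computed, or shown to exceed $k$, by solving $2^{O(k\log k)}$ instances of $\pi$. Each has $O(k|U|)$ points and parameter at most $k-1$.*

*Proof.* In a patch of cost at most $k$, a point of $E$ has fewer than $2k$ neighbours in $U$. By (C1) there are $O(k^2)$ such points. We can therefore enumerate $E$ and $\eta$ in $2^{O(k\log k)}$ ways. Let $k'$ be $k$ minus the last two terms of (3), and discard choices with $k'<0$.

Form a table $d^*$ from $d_0$ as follows. Raise the values between $B_a$ and $B_b$ to $t+1$. Then replace each point of $B_a\cup B_b$ by $2k+1$ copies, with value $\min d_0-k$ between copies of the same point.

The same operations turn an admissible $\rho$ with $\|\rho-d_0\|\le k'$ into a solution for $d^*$ of equal cost. Conversely, take a solution for $(d^*,k')$ and keep one untouched copy of each duplicated point. Each point of $K\cup I$ has values at most $t$ on $B_a\cup B_b$, so it lies between any point of $B_a$ and any point of $B_b$. Truncating the values at $t$ gives an admissible $\rho$ of no greater cost.

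It remains to lower the parameter.

- If $E\ne\emptyset$, then $k'<k$, because $U$ is connected by (C1) and all neighbours of $E$ in $U$ lie in $M$.
- If $E=I=\emptyset$, the least cost is 0 by (C4).
- If $E=\emptyset\ne I$, take the part of $S$ from its last point in $B_a$ to its first point in $B_b$, with one copy of each end, and add a point $y\in I$. These $O(k)$ points form an obstruction of $d^*$: the point $y$ must lie between the ends, but it has no neighbour on the path. Try each of their pairs, change its value by $+1$ or $-1$, and decrease the parameter by one. ∎

**Theorem 2.** *For integer data, the problem $\pi$ can be solved, and a solution of least cost found when a solution exists, in $2^{O(k^2\log k)}n^{O(1)}$ arithmetic operations.*

*Proof.* If $d$ is Robinson, return it. Otherwise reject if $k=0$. In the remaining case we construct a set $F$ of $2^{O(k\log k)}$ pairs such that, if a solution exists, some optimal solution changes a pair of $F$. We then try each pair of $F$, change its value by $+1$ or $-1$, and recurse with $k-1$. By the triangle inequality, the best table returned is optimal.

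If there is an obstruction with at most nine points, let $F$ consist of its pairs. Otherwise take the obstruction $W$ of Lemma 3, and number its paths $S_1,S_2,\dots$ by nonincreasing level. In each corridor *mark* blocks as follows.

- Mark the first $\ell+4$ and the last $\ell+4$ blocks.
- For every type and every $\gamma\le k$, use Lemma 7 to list the short windows having a patch of that type and of cost at most $\gamma$. Greedily select such windows with disjoint spans, until $2k+1$ are selected or no more can be. Mark all blocks whose indices are within $2\ell+4$ of a selected span.

Let $Z$ consist of the $O(1)$ single points of $W$ and, for each $i$, the points of $S_i$ which lie outside all blocks of corridor $i$ or in a marked block of some corridor $i'\ge i$. A clique at the level of $S_{i'}$ contains at most two points of $S_i$. Hence $|Z|=2^{O(k\log k)}$ by (C1).

Let $F$ consist of the pairs in $Z$ and, in each corridor, the pairs $e(a_0,b_0)$ for all windows with $a_0\le\ell+4$ and $b_0\ge\omega-\ell-3$.

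Suppose that solutions exist but no optimal one changes a pair of $F$. Take an optimal $r$ and process the corridors in order. Suppose an unmarked block $B_j$ of the current corridor contains a touched point. There are joints $a_0\le\ell+4$ and $b_0\ge\omega-\ell-3$. The nearest joints $a<j<b$ form a short window inside $(a_0,b_0)$. By Lemma 5 and our supposition,

$$c(a,b)\le c(a_0,b_0)<\lambda(a_0,b_0)\le\lambda(a,b).$$

So Lemma 6 supplies a type and a cost $\gamma$. Since $B_j$ is unmarked, the span of $(a,b)$ meets none of the spans selected for them. Therefore $2k+1$ windows were selected, and one of their spans is untouched. Lemma 6 now gives an optimal solution with fewer touched points in the unmarked blocks of this corridor. All newly touched points lie in its marked blocks.

Repeat this until no unmarked block is touched, and pass to the next corridor. At the end every touched point of $W$ lies in $Z$. Since $W$ is an obstruction, the solution changes one of its pairs. That pair belongs to $F$, a contradiction.

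Finally, suppose that instances with parameter at most $k-1$ take $f(k-1)n^C$ operations, where $C$ is a sufficiently large absolute constant. Every point belongs to $O(k^2)$ short windows, so

$$\sum_U\bigl(O(k|U|)\bigr)^C\le\bigl(O(k^3n)\bigr)^C.$$

Thus the calls of Lemma 7 and the branching on $F$ give $f(k)\le2^{O(k\log k)}f(k-1)$. Hence $f(k)=2^{O(k^2\log k)}$. ∎

## IV. CONCLUDING REMARKS

For integer data, Theorem 2 also solves the problem with real-valued $r$. If $\theta$ is uniform on $[0,1)$, then $\lfloor r+\theta\rfloor$ is Robinson whenever $r$ is, and its expected cost is that of $r$.

Giving the fixed pairs weight $k+1$ in Theorem 1 shows that weighted fitting of pyramids is W[1]-hard. Hierarchies behave differently, since branching on a violated triple works with arbitrary positive integer weights. Our algorithm uses equal weights in Lemma 6, where an object pays the same price at any two windows admitting equally cheap patches of one type.

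Three questions remain. We do not know whether the dependence on $k$ can be lowered to Cao's $2^{O(k\log k)}$ for two values. We have not treated rational data with integer levels, which [10] also admits. Nor does the proof cover the variant in which $k$ pairs may be changed by arbitrary amounts.
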